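# Arithmetic-Harmonic Cut under the Exponential Time Hypothesis: Optimal Exponents and Cuts with Half of the Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The arithmetic-harmonic cut problem (AH-Cut) takes a graph with edge weights in $[1,d]$. It asks for a cut in which the total weight of the cut edges, multiplied by the total reciprocal weight of the uncut edges, is at least $k$. Rizzi, Mahata, Mathieson and Moscato solved it in time $2^{O(dk)}n^3$. We determine how far this bound can be improved. Under the Exponential Time Hypothesis, the best power of $k$ in the exponent is $k^{1/2}$ for weighted graphs, $k^{1/4}$ for complete weighted graphs and $k^{1/8}$ for unweighted graphs. The first two exponents are tight up to a constant factor, and the third up to a polylogarithmic factor.

The unweighted case, which asks how close a cut can come to half of the edges, is the main result. Its algorithm rests on a structure theorem. Suppose a large graph with $n$ vertices, $m$ edges and degeneracy $\delta$ has a cut of real rank $r\ge\sqrt\delta\,\mathrm{polylog}\,n$. Then every integer within $r/10$ of $m/2$ is the size of a cut, except for the odd integers when all degrees are even. An example shows that the factor $\sqrt\delta$ is necessary.

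## Introduction

Rizzi *et al.* [1] proposed AH-Cut as the splitting rule of a top-down clustering method. They proved that it is NP-complete and APX-hard, using weights that grow with the instance. They also gave an exact algorithm with running time $O(2^{\max\{2dk,\,2(d+1)(k-1)\}}n^3)$. We know of no later improvement of this bound.

In this work we give faster algorithms together with lower bounds under the Exponential Time Hypothesis (ETH). Polynomial factors are omitted from the table.

| Instances | Running time | Impossible under ETH |
|---|---|---|
| Weighted graphs | $2^{O(k^{1/2})}$, for all $d$ | $2^{o(k^{1/2})}$, even for $d=2$ |
| Complete weighted graphs | $2^{O(k^{1/4})}$, for all $d$ | $2^{o(k^{1/4})}$, even for $d=2$ |
| Unweighted graphs ($d=1$) | $2^{k^{1/8}\,\mathrm{polylog}\,k}$ | $2^{o(k^{1/8})}$ |

The first two rows have short proofs. In the third row a cut with $c$ edges has value $c(m-c)$, so the task is to bring $c$ close to $m/2$. Near $m/2$, the cut sizes of the clique $K_N$ are about $\sqrt N$ apart. A Max-Cut instance with about $\sqrt N$ edges can be hidden in such a gap, which gives the lower bound. Most of the paper is devoted to showing that no graph can hide a substantially harder instance.

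### Related Work on Cuts of Prescribed Size

**Cuts with Half of the Edges.** A cut with $\lceil m/2\rceil$ edges is Golomb's necessary condition for a graph to be graceful [2]. Cahit's cordial labellings [3] ask for a cut that balances both the edges and the vertices. In that literature the parity obstruction for Eulerian graphs and the behaviour of cliques are classical. Brahmbhatt *et al.* [4] compute measures of imbalance for several families of graphs.

Dailly *et al.* [5] meet the same cuts in the study of balanceable graphs. They show that deciding whether there is a cut of a given size is NP-complete, and suggest that the size $m/2$ should remain difficult. Lemma 3 confirms this, while Theorem 16 shows that this case can be solved in time $2^{\sqrt n\,\mathrm{polylog}\,n}$.

**Values of Quadratic Polynomials.** The closest result to our structure theorem that we know is the proof of the Erdős–McKay conjecture by Kwan *et al.* [6]. They show that the number of edges induced by a random vertex set of a Ramsey graph takes every value near its mean, and they find the order of each probability. Our conclusion concerns cuts and gives no sharp probabilities. It needs only a rank hypothesis, which allows sparse graphs and graphs with very large cliques.

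### Outline of the Paper

After fixing notation we prove the three lower bounds and the two weighted upper bounds. We then prove the structure theorem (Theorem 13), show that its threshold is nearly optimal, and derive the unweighted algorithm. The Materials and Methods section states the standard inequalities we use and credits the borrowed techniques.

### Preliminaries

**Graph Notation and Problem Definition.** Graphs are simple and undirected, with $n$ vertices and $m\ge1$ edges. Weights are rational. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one end in $S$.

> **AH-Cut**
> *Instance:* A graph $G=(V,E)$, positive integers $k$ and $d$, and weights $\omega:E\to[1,d]$.
> *Question:* Does some $S\subseteq V$ satisfy
> $$f(S):=\Big(\sum_{e\in\partial S}\omega(e)\Big)\Big(\sum_{e\in E\setminus\partial S}\frac1{\omega(e)}\Big)\ge k\,?$$

Let $A$ be the adjacency matrix of $G$. For $z,y\in\mathbb R^V$ put
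$$\langle z,y\rangle=z^{\mathsf T}Ay,\qquad q(z)=\sum_{uv\in E}z_uz_v,$$
so that $q(z+y)=q(z)+q(y)+\langle z,y\rangle$. We identify a cut with a vector $x\in\{\pm1\}^V$. Its size is $\mathrm{cut}(x)=(m-q(x))/2$, and when $d=1$ its value is
$$f=\frac{m^2-q(x)^2}{4}.\tag{1}$$
Writing $E(S)$ for the set of edges inside $S$, we also have
$$|\partial S|=\sum_{v\in S}\deg v-2|E(S)|.\tag{2}$$
Accordingly, an integer $c$ is *admissible* if $c$ is even or $G$ has a vertex of odd degree.

The *rank* of the cut $S$ is the real rank of the submatrix $A[S,V\setminus S]$. The *degeneracy* $\delta$ is the largest minimum degree of a subgraph. Any $t$ vertices span at most $\delta t$ edges, $G$ is $(\delta+1)$-colourable, and $\delta\le\sqrt{2m}$.

**The Exponential Time Hypothesis.** ETH states that for some $\gamma>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\gamma n})$. It implies that Max-Cut on graphs with $h$ edges cannot be solved in time $2^{o(h)}$. This follows from the sparsification lemma [7] and the linear-size reductions through Not-All-Equal 3-SAT [8, Chapter 9]. Parallel edges are removed by subdividing every edge twice.

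## Results and Discussion

### Lower Bounds

Let $(H,c)$ be a Max-Cut instance, where $H$ has $h$ edges and no isolated vertices and $1\le c\le h$. The question is whether $H$ has a cut of size at least $c$. All three reductions below run in polynomial time. In the first two, $P$ and $R$ denote the two factors of $f$, and we use the identity $4f=(P+R)^2-(P-R)^2$.

**Lemma 1.** *$(H,c)$ reduces to an AH-Cut instance with weights in $\{1,2\}$ and $k=O(h^2)$.*

*Proof.* Give the edges of $H$ weight 2, and add $2h$ disjoint edges of weight 1 on new vertices. A cut with $a$ edges of $H$ and $b$ new edges has
$$P+R=\Sigma(a):=\frac{3a+5h}{2},\qquad P-R=\frac{5(a-h)}{2}+2b.$$
For each $a$, some $b\in\{0,\dots,2h\}$ gives $|P-R|\le1$. Set $k=\lfloor(\Sigma(c)^2-1)/4\rfloor$.

A cut of $H$ with $a\ge c$ extends to a cut with $f\ge k$. If $a<c$, then since $\Sigma(c)\ge4$ we have $4f\le\Sigma(c-1)^2<\Sigma(c)^2-5<4k$. ∎

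**Lemma 2.** *$(H,c)$ reduces to an AH-Cut instance on a complete graph with weights in $\{1,2\}$ and $k=O(h^4)$.*

*Proof.* Place $H$ inside $K_{4h}$, so that $m=8h^2-2h$. Give the edges of $H$ weight 2 and all other edges weight 1. A cut with $a$ edges of $H$ has $P+R=\Sigma(a):=m-h/2+3a/2$.

As $H$ has at most $2h$ vertices, each of its cuts extends to a bisection. For a bisection, $0\le P-R=2h+(h+a)/2\le3h$. Set $k=\lfloor(\Sigma(c)^2-9h^2)/4\rfloor$. Then a cut of $H$ with $a\ge c$ extends to a cut with $f\ge k$. If $a<c$ then $f<k$, because
$$\Sigma(c)^2-\Sigma(c-1)^2\ge3(m-h/2)\ge16h^2>9h^2+4.\qquad∎$$

**Lemma 3.** *$(H,c)$ reduces to deciding whether a graph with $O(h^2)$ vertices has a cut with exactly half of its edges. Hence it reduces to an AH-Cut instance with $d=1$ and $k=O(h^8)$.*

*Proof.* Let $H'$ be $H$ together with $h$ disjoint edges on new vertices. Then $(H,c)$ is a yes-instance exactly when $H'$ has a cut of size $h+c$, that is, a cut with $q=-2c$. Every cut of $H'$ has $|q|\le2h$.

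Put $\sigma=2h+2$ and $N=\sigma^2-4c$, so that $N$ is even and $N\ge\sigma$. Let $G$ be the disjoint union of $H'$ and $K_N$. The sides of a cut of $K_N$ differ in size by an even number $t\in[0,N]$, and this cut contributes
$$\frac{t^2-N}{2}=2c+\frac{t^2-\sigma^2}{2}$$
to $q$. For $t=\sigma$ the contribution is $2c$. For every other $t$ its absolute value is at least $2\sigma-2-2c>2h$.

Thus $G$ has a cut with $q=0$ exactly when $(H,c)$ is a yes-instance. By (1) we may take $k=\lceil m^2/4\rceil$. ∎

The three lemmas and the ETH bound for Max-Cut give the following.

**Theorem 4.** *AH-Cut is NP-complete already for $d=1$. Under ETH, none of the following running times is possible, even with an additional factor polynomial in the input size:*

1. *$2^{o(k^{1/2})}$ for weights in $\{1,2\}$;*
2. *$2^{o(k^{1/4})}$ for complete graphs with weights in $\{1,2\}$;*
3. *$2^{o(k^{1/8})}$ or $2^{o(\sqrt n)}$ for $d=1$.*

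The weights in the second item form a metric, so that bound applies to the distance matrices used in clustering.

### Algorithms for Weighted Graphs

**Lemma 5.** *Every weighted graph has a cut with $f\ge m(m-1)/4$.*

*Proof.* For distinct edges $e$ and $e'$, a uniformly random cut contains $e$ and omits $e'$ with probability $1/4$. Hence
$$\mathbb Ef=\frac14\sum_{\{e,e'\}}\left(\frac{\omega(e)}{\omega(e')}+\frac{\omega(e')}{\omega(e)}\right)\ge\frac{m(m-1)}4.\qquad∎$$

**Theorem 6.** *For arbitrary $d$, AH-Cut can be solved in time $4^{\sqrt k}$, and on complete graphs in time $2^{O(k^{1/4})}$, up to factors polynomial in the input size.*

*Proof.* If $m(m-1)\ge4k$, answer Yes. Otherwise $m<2\sqrt k+1$. The set $\partial S$ is determined by its intersection with a spanning forest, so there are at most $2^m$ possibilities to try. In a complete graph there are at most $2^n$, and $n=O(k^{1/4})$. ∎

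### Cuts of Prescribed Size

From now on $G$ is unweighted. Put
$$\lambda=\lceil\log_2n\rceil,\qquad\Lambda=\lambda^{25}.$$
In Lemmas 7–12 we assume that $n$ exceeds a sufficiently large absolute constant and that $G$ has a cut of rank at least $r$, where $r$ is an integer with
$$r\ge\Lambda^{34}\sqrt\delta=\lambda^{850}\sqrt\delta.\tag{3}$$
Deleting a vertex lowers the rank of a cut by at most one. So if $|X|\le r-s$, there are disjoint $s$-element sets $U,W\subseteq V\setminus X$ with $A[U,W]$ nonsingular.

We reach a prescribed cut size in three moves. A random cut comes close to the target. Resampling a small set of vertices then corrects its size modulo a small number $2g$. Finally an *absorber* removes the remaining multiple of $2g$. The first two moves succeed with probability $2^{-O(\lambda^2)}$. This is enough because the absorber fails with probability only about $2^{-\lambda^3}$.

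A *block* is a nonzero vector in $\{-1,0,1\}^V$, and its *size* is the size of its support. A *link* is a pair $(z,y)$ of blocks with disjoint supports and $\langle z,y\rangle>0$. Its *value* is $\langle z,y\rangle$, and its size is the sum of the two sizes. The link is *orthogonal* to a block $b$ if $\langle z,b\rangle=\langle y,b\rangle=0$.

A *requirement* $(\mathcal F,X)$ consists of a set of blocks and a set of vertices. A link *meets* it if the link is orthogonal to every block in $\mathcal F$ and its supports avoid $X$.

**Lemma 7.** *Let $K\ge1$ be an integer and $s=7K\lambda$. Every requirement with $|\mathcal F|\le K$ and $|X|\le r-s$ is met by a link of size at most $2s$ and value at most $s^2$.*

*Proof.* Take disjoint $s$-element sets $U,W$ outside $X$ with $A[U,W]$ nonsingular. For $a\in\{0,1\}^U$ and $b\in\mathcal F$, the integer $\langle a,b\rangle$ has absolute value at most $sn\le n^2/2$. So at least $2^{s-3K\lambda}$ vectors $a$ share the same list $(\langle a,b\rangle)_{b\in\mathcal F}$.

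An affine space of dimension $j$ contains at most $2^j$ zero-one vectors, since some $j$ coordinates determine its points. The differences of our vectors therefore span a space of dimension at least $s-3K\lambda>s/2$. Each nonzero difference $z$ is a block with $\langle z,b\rangle=0$ for all $b\in\mathcal F$.

The same holds on $W$. A nonsingular bilinear form on $\mathbb R^U\times\mathbb R^W$ cannot vanish on two subspaces whose dimensions sum to more than $s$. Hence two such differences $z,y$ have $\langle z,y\rangle\ne0$. Negate $y$ if necessary. ∎

Lemma 7 does not let us choose the value of the link. The next lemma finds one value that is always available.

**Lemma 8.** *There is an integer $g\in[1,\Lambda]$ such that every requirement with $|\mathcal F|\le2\lambda^6$ and $|X|\le r/(2\lambda)$ is met by a link of value exactly $g$ and size at most $\Lambda$.*

*Proof.* Suppose not. For each $g\in[1,\Lambda]$ fix a requirement $(\mathcal F_g,X_g)$ within these bounds that no link of value $g$ and size at most $\Lambda$ meets. Define the *cost* of a link to be its value times its size.

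We choose links $(z_i,y_i)$, with values $g_i$ and sizes $s_i$, for $i=1,\dots,\lambda$ in turn. At step $i$ take a link of least cost among those that, for every $j<i$,

- meet $(\mathcal F_{g_j},X_{g_j})$,
- are orthogonal to $z_j$ and $y_j$, and
- avoid the supports of $z_j$ and $y_j$.

Inductively every cost is at most $\Lambda$. Indeed, step $i$ involves at most $3\lambda^7$ blocks and at most $r/2+\lambda\Lambda$ vertices. Lemma 7 then supplies a candidate of cost at most $2(21\lambda^8)^3\le\Lambda$. In particular $g_i,s_i\le\Lambda$, and so the first condition forces the values $g_i$ to be distinct.

The pair $(\lfloor\log_{1.1}g_i\rfloor,\lfloor\log_2s_i\rfloor)$ takes $O(\log^2\lambda)$ values. It therefore coincides for some $i<j$. By orthogonality,
$$\langle z_i+z_j,\;y_i-y_j\rangle=g_i-g_j\ne0.$$
For a suitable sign, $(z_i+z_j,\pm(y_i-y_j))$ is thus a link of value at most $g_i/10$ and size at most $3s_i$. It satisfies the conditions of step $i$, because both of its constituents do. This contradicts the choice made at step $i$. ∎

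Fix this $g$ and put $M=2g$. We next find a small set that controls the cut size modulo $M$.

**Lemma 9.** *There is a set $I$ of at most $\Lambda^6$ vertices with the following property. For every admissible $c$ and every choice of signs outside $I$, uniformly random signs on $I$ give $\mathrm{cut}(x)\equiv c\pmod M$ with probability at least $1/(2M)$.*

*Proof.* Let $s=48M^2$ and $t=M^3$. Choose pairwise disjoint $s$-element sets $U_1,W_1,\dots,U_t,W_t$ with every $A[U_i,W_i]$ nonsingular. Put $U=\bigcup U_i$ and $W=\bigcup W_i$. Let $I$ consist of $U\cup W$ together with a vertex of odd degree, if $G$ has one. Then $|I|\le96M^5+1\le\Lambda^6$.

Write $\mathbf e(\theta)=\exp(2\pi\mathrm i\theta)$. The probability in question equals
$$\frac1M\sum_{j=0}^{M-1}\mathbb E\,\mathbf e\big(j(\mathrm{cut}(x)-c)/M\big).$$
The term $j=0$ is 1. By (2), the term $j=g$ is 0 if $G$ has a vertex of odd degree, and is 1 otherwise. It suffices to bound each remaining term by $1/(2M)$ in absolute value.

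Let $\theta=j/M$ with $j\notin\{0,g\}$. Then $2\theta$ is at distance at least $2/M$ from $\mathbb Z$. Fix all signs outside $U\cup W$. Encode the positive vertices of $U$ and $W$ by $a\in\{0,1\}^U$ and $b\in\{0,1\}^W$. By (2), the cut size has the form $\psi_1(a)+\psi_2(b)-2\langle a,b\rangle$. The Cauchy–Schwarz inequality in $a$ gives
$$\big|\mathbb E\,\mathbf e(\theta\,\mathrm{cut}(x))\big|^2\le\mathbb E_{b,b'}\prod_{u\in U}|\cos\pi\phi_u|,\qquad\phi_u=2\theta\,(A(b-b'))_u,\tag{4}$$
where $b'$ is an independent copy of $b$.

Fix $b'$. Call an index $i$ *quiet* if every $\phi_u$ with $u\in U_i$ is at distance less than $1/M$ from $\mathbb Z$. Fix $b$ outside $W_i$ as well, and regard its restriction to $W_i$ as a subset. The columns of $A[U_i,W_i]$ are distinct zero-one vectors. So exchanging one element of this subset for another changes some $\phi_u$, with $u\in U_i$, by $\pm2\theta$. The two subsets cannot both make $i$ quiet.

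It follows that each $p$-element subset of $W_i$ lies in at most one $(p+1)$-element subset that makes $i$ quiet. Hence
$$\Pr[i\text{ is quiet}]\le2^{-s}\Big(1+\sum_{p=0}^{s-1}\frac1{p+1}\binom sp\Big)\le2^{-s}+\frac2{s+1}\le\frac3s.$$
By Markov's inequality, the probability that at least $t/2$ indices are quiet is at most $6/s=1/(8M^2)$. When fewer are quiet, the product in (4) is at most
$$\cos(\pi/M)^{t/2}\le e^{-2M}\le\frac1{8M^2}.$$
So (4) is at most $1/(4M^2)$, as required. ∎

Fix this $I$. Let $L=2^J$ be the largest power of two with $L\le r/\Lambda^3$, and note that $J\le\lambda$. We now build the absorber.

**Lemma 10.** *There is a family consisting of $\lambda^5$ links of value $2^jg$ for each $j=0,\dots,J-1$, with the following properties. Here $\mathcal A$ is the set of all blocks of these links, and $a(\varepsilon)=\sum_{b\in\mathcal A}\varepsilon_bb$ for $\varepsilon\in\{\pm1\}^{\mathcal A}$.*

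1. *The supports are pairwise disjoint and avoid $I$. Their union $V_{\mathcal A}$ has at most $r/\Lambda$ vertices.*
2. *Each link is orthogonal to the blocks of every other link.*
3. *For every $\varepsilon$, we have $|q(a(\varepsilon))|\le r/20$ and $\|Aa(\varepsilon)\|_\infty\le\sqrt r$.*

*Proof.* We build the links one at a time. For a link of value $2^jg$, start with $z=y=0$ and repeat the following step $2^j$ times.

By Lemma 8, choose a link $(z',y')$ of value $g$ and size at most $\Lambda$. Require it to avoid $I$ and all vertices used so far. Require it also to be orthogonal to all finished blocks and to the current $z$ and $y$. Then draw a uniformly random sign $\sigma$ and replace $(z,y)$ by $(z+\sigma z',\,y+\sigma y')$.

The whole construction has fewer than $\lambda^5L$ steps, so it uses at most $\lambda^5L\Lambda\le r/\Lambda$ vertices. Each requirement thus involves at most $2\lambda^6$ blocks and at most $\Lambda^6+r/\Lambda\le r/(2\lambda)$ vertices. Lemma 8 therefore applies throughout, and properties 1 and 2 hold.

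By orthogonality, one step adds exactly $g$ to $\langle z,y\rangle$. It adds $q(z')+q(y')$, of absolute value at most $\Lambda^2$, to $q(z)+q(y)$. Hence the links have the stated values, and
$$|q(a(\varepsilon))|\le\lambda^5L(\Lambda^2+g)\le r/20.$$

While one link is being built, each coordinate of $Az$ and of $Ay$ is a martingale with at most $L$ increments, each bounded by $\Lambda$. By Azuma's inequality, all final coordinates have absolute value at most $\lambda\Lambda\sqrt L$, except with probability $4ne^{-\lambda^2/2}<1$. Fix such an outcome for each link. Then $\|Aa(\varepsilon)\|_\infty\le2\lambda^7\Lambda\sqrt L\le\sqrt r$. ∎

The links still interact with the rest of the graph, so flipping a block does not have a prescribed effect on $q$. An entropy argument shows that these interactions can nearly always be cancelled.

**Lemma 11.** *Fix signs $w$ on $V\setminus V_{\mathcal A}$, extended by zero to $V$, and let $\varepsilon$ be uniformly random. With probability at least $1-2\lambda\,2^{-\lambda^3}$, for every integer $i$ with $|i|<L$ there is an $\varepsilon'$ such that*
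$$q(w+a(\varepsilon'))=q(w+a(\varepsilon))+4gi.$$

*Proof.* By orthogonality, $q(w+a(\varepsilon))$ is a constant plus a sum of independent terms, one for each link. A link $(z,y)$ of value $v$ contributes
$$\xi(\varepsilon_z,\varepsilon_y)=\langle z,w\rangle\varepsilon_z+\langle y,w\rangle\varepsilon_y+v\,\varepsilon_z\varepsilon_y.$$
Whatever $w$ is,
$$\big(\xi(1,1)-\xi(1,-1)\big)+\big(\xi(-1,-1)-\xi(-1,1)\big)=4v.\tag{5}$$

For each $v=2^jg$, split the links of value $v$ into $\lambda^3$ groups of $T=\lambda^2$ links. Consider one group, and let $S_t$ be the sum of its first $t$ terms, with $S_0=0$. As $S_T$ is an integer in $[-m,m]$, its entropy $\mathrm H(S_T)$ is at most $3\lambda$. So for some $t$,
$$\mathrm H(S_t)-\mathrm H(S_{t-1})\le3/\lambda.$$

The left side is the mutual information between $S_t$ and the two signs of the $t$-th link. It equals the average, over the four values $\xi$ in (5), of the relative entropy of $S_{t-1}+\xi$ with respect to $S_t$. Each of these four relative entropies is therefore at most $12/\lambda$. By Pinsker's inequality, the total variation distance satisfies
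$$d_{\mathrm{TV}}(S_{t-1}+\xi,\,S_t)\le\sqrt{6/\lambda}$$
for all four values. The triangle inequality, translation invariance and (5) now give
$$d_{\mathrm{TV}}(S_{t-1}\pm4v,\,S_{t-1})\le4\sqrt{6/\lambda}\le1/2.$$
Adding the independent variable $S_T-S_{t-1}$ cannot increase this distance. Consequently $S_T+4v$ lies in the support of $S_T$ with probability at least $1/2$, and so does $S_T-4v$.

In other words, for each direction, with probability at least $1/2$ the signs in the group can be changed so as to move $q$ by exactly $4v$ in that direction. Different groups are independent. So except with probability $2J\,2^{-\lambda^3}$, every $j$ and each direction has a group that allows the move. Combine these moves according to the binary expansion of $|i|$. ∎

The last lemma is a discrete intermediate value argument.

**Lemma 12.** *Let $1\le N\le n$, and let $F:\{\pm1\}^N\to\mathbb Z$ have mean zero and satisfy $|F|\le n^2$. With probability at least $n^{-6}$, a uniformly random $\varepsilon$ has a coordinate whose flip changes $F$ by at least $|F(\varepsilon)|$ in absolute value.*

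*Proof.* Since $F$ is integer valued with mean zero, each of the events $F\ge0$ and $F\le0$ has probability at least $1/(n^2+1)$. Take independent uniform points $\varepsilon^0$ and $\varepsilon^N$. Let $\varepsilon^i$ agree with $\varepsilon^N$ on the first $i$ coordinates and with $\varepsilon^0$ on the others. Each $\varepsilon^i$ is uniform.

If $F(\varepsilon^0)\ge0\ge F(\varepsilon^N)$, then $F(\varepsilon^i)\ge0\ge F(\varepsilon^{i+1})$ for some $i<N$. This $\varepsilon^i$ has the required property. (If the two points coincide, then $F(\varepsilon^i)=0$.) By a union bound, the property has probability at least $1/(n(n^2+1)^2)\ge n^{-6}$. ∎

We can now prove the structure theorem.

**Theorem 13.** *There is an absolute constant $n_0$ such that the following holds. Let $G$ have $n\ge n_0$ vertices, $m$ edges and degeneracy $\delta$. Suppose that $G$ has a cut of rank at least $r$, where $r\ge\lceil\log_2n\rceil^{850}\sqrt\delta$ is an integer. Then every admissible $c$ with $|c-m/2|\le r/10$ is the size of a cut of $G$.*

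*Proof.* Put $\tau=m-2c$, so that $|\tau|\le r/5$. We seek a cut $x$ with $q(x)=\tau$. Write $D=\sqrt r+\sqrt\delta$.

*Step 1: a random cut centred on the target.* Let $\mu$ be a most likely value of $q(a(\varepsilon))$. By Lemma 10, $|\mu|\le r/20$, so $\mu$ has probability at least $1/n$ and $|\tau-\mu|\le r/4$. We partition $V\setminus V_{\mathcal A}$ into the supports of a family $\mathcal B$ of blocks, as follows.

- A nonzero term in the determinant of a nonsingular $r\times r$ submatrix of the cut gives a matching with $r$ edges. At least $r/2$ of them avoid $I\cup V_{\mathcal A}$. Take $|\tau-\mu|$ of these edges and sign the two ends of each to form a block $b$ with $q(b)=\mathrm{sgn}(\tau-\mu)$.
- Each vertex of $I$ is a block of size one.
- Colour the remaining vertices properly with $\delta+1$ colours. While some colour has at least $\Lambda^7$ unassigned vertices, select $\Lambda^7$ of them. Since $2^{\Lambda^7}>(n+1)^{|I|}$, two distinct subsets of the selection contain equally many neighbours of $u$, for every $u\in I$. Add the difference $b$ of their indicator vectors to $\mathcal B$, and mark its support as assigned. This block has $q(b)=0$, and $Ab$ vanishes on $I$.
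- Each vertex still unassigned is a block of size one. There are at most $(\delta+1)\Lambda^7$ of these.

Every block of $\mathcal B$ has size at most $\Lambda^7$, and $\sum_{b\in\mathcal B}q(b)=\tau-\mu$. Give all blocks independent uniform signs and put
$$x=\sum_{b\in\mathcal A\cup\mathcal B}\varepsilon_bb\in\{\pm1\}^V.$$

*Step 2: layers.* For distinct $b,b'\in\mathcal B$, the quantity $|\langle b,b'\rangle|$ is at most the number of edges between their supports, which is at most $\Lambda^{14}$. The supports of a subfamily $\mathcal B'$ span at most $\delta\Lambda^7|\mathcal B'|$ edges. So at least half of the blocks $b\in\mathcal B'$ satisfy
$$\sum_{b'\in\mathcal B'\setminus\{b\}}\langle b,b'\rangle^2\le4\delta\Lambda^{21}.\tag{6}$$
Starting from $\mathcal B$, remove all such blocks as one layer and repeat. Number the layers in reverse order of removal as $\mathcal B_1,\dots,\mathcal B_\ell$, where $\ell\le\lambda+1$. Each $b\in\mathcal B_i$ then satisfies (6) with $\mathcal B'=\mathcal B_1\cup\dots\cup\mathcal B_i$.

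*Step 3: coming close to the target.* Let $x^{(i)}$ be the part of $x$ contributed by $\mathcal A\cup\mathcal B_1\cup\dots\cup\mathcal B_i$, and put
$$Q_i=q(x^{(i)})+\sum_{j>i}\sum_{b\in\mathcal B_j}q(b).$$
Then $Q_\ell=q(x)$. Also $Q_0=q(a(\varepsilon))+\tau-\mu$, which equals $\tau$ with probability at least $1/n$.

Given all earlier signs, $Q_i-Q_{i-1}$ is an integer-valued function of the signs in $\mathcal B_i$. It has mean zero and absolute value at most $m$. Flipping $\varepsilon_b$ changes it by $\pm2\langle b,\,x^{(i)}-\varepsilon_bb\rangle$. Apply Lemma 12 to the layers in turn. With probability at least $n^{-1-6\ell}\ge2^{-7\lambda^2}$,
$$|q(x)-\tau|\le2\sum_{i=1}^{\ell}\max_{b\in\mathcal B_i}\big|\langle b,\,x^{(i)}-\varepsilon_bb\rangle\big|.\tag{7}$$

We now bound the terms of (7), and the coordinates of $Ax$ on $I$, under the unconditioned distribution. For $b\in\mathcal B_i$, Lemma 10, (6) and Azuma's inequality give
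$$\big|\langle b,\,x^{(i)}-\varepsilon_bb\rangle\big|\le\Lambda^7\sqrt r+\lambda^2\sqrt{4\delta\Lambda^{21}}\le\Lambda^{11}D,$$
except with probability $2e^{-\lambda^4/2}$. For $u\in I$, Step 1 gives
$$\sum_{b\in\mathcal B}(Ab)_u^2\le4\cdot\frac r4+|I|+(\delta+1)\Lambda^7\le r+3\delta\Lambda^7.$$
So with the same exceptional probability,
$$|(Ax)_u|\le\sqrt r+\lambda^2\sqrt{r+3\delta\Lambda^7}\le\Lambda^4D.$$
There are at most $2n$ exceptional events. Hence with probability at least $2^{-7\lambda^2}-4ne^{-\lambda^4/2}\ge2^{-8\lambda^2}$,
$$|q(x)-\tau|\le2(\lambda+1)\Lambda^{11}D\quad\text{and}\quad|(Ax)_u|\le\Lambda^4D\ \text{ for all }u\in I.\tag{8}$$

*Step 4: correcting the residue.* Obtain $x'$ from $x$ by resampling the signs on $I$. Then $x'$ has the same distribution as $x$. If $x$ satisfies (8), then
$$|q(x')-q(x)|=|\langle x'-x,\,x\rangle+q(x'-x)|\le2|I|\Lambda^4D+2|I|^2,$$
and so $|q(x')-\tau|\le\Lambda^{13}D$. By (3) we have $D\le2r/\Lambda^{17}$, and therefore $\Lambda^{13}D\le2r/\Lambda^4<L$.

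For every $x$, Lemma 9 gives $\mathrm{cut}(x')\equiv c\pmod{2g}$ with conditional probability at least $1/(4\Lambda)$. Thus with probability at least $2^{-8\lambda^2}/(4\Lambda)$,
$$|q(x')-\tau|<L\quad\text{and}\quad q(x')\equiv\tau\pmod{4g}.\tag{9}$$

*Step 5: absorbing the error.* The signs of $\mathcal A$ are uniform and independent of the restriction of $x'$ to $V\setminus V_{\mathcal A}$. So the conclusion of Lemma 11 fails at $x'$ with probability at most $2\lambda\,2^{-\lambda^3}$. This is smaller than the probability of (9).

Some outcome therefore satisfies both (9) and that conclusion. For this outcome $\tau=q(x')+4gi$ with $|i|<L$, and Lemma 11 supplies a cut with $q=\tau$. ∎

The rank hypothesis cannot be weakened by more than a polylogarithmic factor.

**Proposition 14.** *For every $r\ge1$ there is a graph on $O(r^2)$ vertices that has a cut of rank at least $r$ and satisfies $r>\sqrt\delta/3$, yet every cut size differs from $m/2$ by at least $r/2$.*

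*Proof.* Take $K_N$ with $N=4r^2+4r$, and add $r$ disjoint edges on new vertices. A cut containing these $r$ edges has rank at least $r$, and $\delta=N-1<9r^2$.

The clique contributes $(t^2-N)/2$ to $q$ for some even $t\ge0$. This is at most $-2r$ when $t\le2r$, and at least $2r+2$ otherwise. The other edges contribute at most $r$ in absolute value. Hence $|q|\ge r$ for every cut. ∎

### An Algorithm for Unweighted Graphs

Theorem 13 settles the graphs with a cut of high rank. Dynamic programming handles the others. Order the vertices arbitrarily, and let $V_i$ be the set of the first $i$ vertices.

**Lemma 15.** *If every cut $V_i$ has rank at most $\rho$, then all cut sizes of $G$ can be listed in time $n^{O(\rho+1)}$.*

*Proof.* To $x\in\{\pm1\}^{V_i}$, extended by zero, associate the state consisting of $q(x)$ and the restriction of $Ax$ to $V\setminus V_i$. This state and the sign of the next vertex determine the next state.

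The restriction lies in the column space of $A[V\setminus V_i,V_i]$. It is therefore determined by a fixed set of at most $\rho$ coordinates, each an integer in $[-n,n]$. So each $i$ has at most $(2m+1)(2n+1)^\rho$ reachable states. Generate them for $i=1,\dots,n$, discarding duplicates. ∎

**Theorem 16.** *For $d=1$, the optimum value of AH-Cut can be computed deterministically in time $2^{O(\sqrt\delta\,\log^{851}n)}$. In particular, this time suffices to decide whether a graph has a cut with exactly half of its edges. The decision version of AH-Cut with $d=1$ can be solved in time $2^{O(k^{1/8}\log^{851}k)}$ plus a polynomial in the input size.*

*Proof.* Graphs with $n<n_0$ are solved by enumeration. Otherwise compute $\delta$ and the ranks of the cuts $V_i$ in polynomial time. If all these ranks are less than $\lambda^{850}\sqrt\delta$, apply Lemma 15. If not, Theorem 13 shows that an admissible integer nearest to $m/2$ is a cut size. By (1), the optimum is then
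$$\begin{cases}(m^2-1)/4&\text{if $m$ is odd},\\ m^2/4-1&\text{if $m\equiv2\pmod4$ and all degrees are even},\\ m^2/4&\text{otherwise.}\end{cases}$$

For the decision version, answer Yes if $m(m-1)\ge4k$, as Lemma 5 permits. Otherwise delete the isolated vertices. Now $n\le2m=O(\sqrt k)$ and $\sqrt\delta\le(2m)^{1/4}=O(k^{1/8})$, and the first part applies. ∎

### Conclusion

The dependence on $d$ can be removed from the exponent of the algorithm in [1]. Under ETH, the power of $k$ can be lowered to $1/2$ in general, to $1/4$ for complete graphs and to $1/8$ for unweighted graphs, and no further.

In the unweighted case a polylogarithmic factor still separates the exponents of the two bounds. We have not tried to optimise it, and the algorithm is not practical as it stands. We leave open whether a cut of rank $C\sqrt\delta$, for an absolute constant $C$, suffices in Theorem 13, and whether time $2^{O(k^{1/8})}$ is attainable up to polynomial factors.

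## Materials and Methods

**Standard Inequalities.** Azuma's inequality is used in the following form. If a martingale starts at zero and its increments are bounded in absolute value by constants $c_i$, then its final value exceeds $t(\sum c_i^2)^{1/2}$ in absolute value with probability at most $2e^{-t^2/2}$. Entropies use natural logarithms. Pinsker's inequality states that relative entropy at most $\kappa$ implies total variation distance at most $\sqrt{\kappa/2}$.

**Sources of the Techniques.** Bounding the instance size by a guaranteed solution value, as in Theorem 6, follows Mahajan and Raman [9]. Lemma 7 combines the pigeonhole argument of Siegel's lemma with Odlyzko's bound on the number of cube points in a subspace [10]. Inequality (4) is the usual decoupling step for quadratic forms; compare [6,11].

Reserving a structure that removes the final error is the absorption method of Rödl, Ruciński and Szemerédi [12]. The passage from a small entropy increment to near invariance under translation comes from the theory of random walks on groups [13]. Tying together the ends of matching edges to shift the expected cut size is a standard device in lower bounds for Max-Cut. Lemma 15 is a simple case of dynamic programming over cuts of small rational rank, as used by Oum *et al.* [14].
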